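\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\begin{frontmatter}

\title{Unbiasedness and Worst-Case Power of the Weighted Runs Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-sided weighted runs test rejects a model if some run of residuals of equal sign has a large $\chi^2$. It is asked whether a wrong model can pass this test more often than the right one. For independent normal observations this is shown to be impossible, for all sample sizes and all alternative means, once the critical value exceeds an absolute constant. The acceptance region is not convex, so Anderson's inequality does not apply. The limiting worst-case power over signals of given energy is obtained in closed form. The choice of weight is essential. If a constant $\kappa\ge0$ is added per observation, the smallest power tends to the level of the test for $\kappa<\frac{\pi}{2}\log(4-8/\pi)$, and to zero above this value. In particular, weighting runs by their probability density gives a biased test.
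\end{abstract}

\end{frontmatter}

\section{Introduction}

A goodness-of-fit test is meant to be harder on a wrong model than on the right one. The weakest form of this demand is \emph{unbiasedness}: under no alternative should the probability of rejection, the \emph{power}, fall below the level $\alpha$. The demand matters most for tests that are used without a model for the signal.

Consider $N$ ordered, independent normal observations with known variances. After subtracting the model predictions and dividing by the standard deviations we have
\[
X_i\sim\mathcal N(\mu_i,1),\qquad i=1,\dots,N.
\]
The hypothesis $\cH$ says that the \emph{signal} $\mu=(\mu_1,\dots,\mu_N)$ vanishes. The classic $\chi^2$ test of $\cH$ is unbiased. By Anderson's inequality \cite{anderson}, so is every test whose acceptance region is convex and symmetric about the origin.

Runs tests are of a different kind. Call $X_i$ a \emph{success} if it is positive and a \emph{failure} otherwise. The statistic studied in this paper is built as follows:
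\begin{enumerate}
\item Cut the data into \emph{runs}, the maximal stretches of successes or of failures.
\item Give each run the \emph{weight} $\sum_i w(X_i)$, where $i$ ranges over the run and $w\ge0$ is an even function.
\item Let $U$ be the largest weight, and reject $\cH$ if $U\ge t$.
\end{enumerate}
For $w=1$, $U$ is the length of the longest run; see \cite{aubin} for its use in regression. For $w(x)=x^2$ we have $U=\max(T,T^f)$, where $T$ and $T^f$ are the statistics of Beaujean and Caldwell \cite{bc} for success and failure runs. Both are needed if the signal can have either sign, because $T$ alone is nondecreasing in each observation.

The null distribution of $T$ is derived in \cite{bc} and extended to long sequences in \cite{bcr}. Ref.~\cite{mc} adapts the test to unknown backgrounds. Its power is examined in \cite{bc,mc} by simulating positive peaks. Whether the test is unbiased does not seem to have been asked, and the general results do not decide it. Anderson's inequality and its recent one-sided analogue \cite{fogarty} require convexity. Already for $N=3$ and $w(x)=x^2$ this fails: if $a^2=0.9t$, $a>0$, then $(a,-0.01a,a)$ and $(0,a,0)$ are accepted, but their mixture in the ratio $9:1$ is rejected. Some non-convex regions can be handled by invariance and monotonicity \cite{jogdeo,po}. These arguments are unavailable too, since $U$ changes when a single observation changes sign.

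There is good reason for doubt. An oscillating signal enlarges the residuals, but it also breaks up the runs. The goal of this paper is to find out which effect prevails.

In sec.~\ref{sec:power} we prove that the test with $\chi^2$ weights is strictly unbiased for every $N$, provided $t$ exceeds an absolute constant. We then find the limit of its worst-case power, also for the weights $x^2+\kappa$ with $\kappa$ below an explicit threshold. The example in sec.~\ref{sec:example} shows that the threshold is sharp, and that subquadratic weights give biased tests. Consequences and limitations are discussed in sec.~\ref{sec:disc}. The appendix supplies a Poisson approximation whose error varies only quadratically with the signal, and the bounds needed for strong signals.

\section{Power function\label{sec:power}}

In this section $w(x)=x^2+\kappa$ with fixed $\kappa\ge0$. The indices $1,\dots,N$ are called \emph{sites}. For an interval $J$ of sites, $\mu_J$ is the restriction of $\mu$, and $\|\mu_J\|^2$ is the \emph{energy} of $J$. The statistic computed from $J$ alone is $U_J$; note that $U_J\le U$. A run is \emph{heavy} if its weight is at least $t$. Positive constants $c,C$ may change from line to line. They, and the meaning of ``large $t$'', depend only on $\kappa$ and on parameters fixed beforehand, never on $N$ or $\mu$.

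Under $\cH$, the probability that $l$ given observations are successes of total weight at least $t$ is
\begin{equation}\label{chernoff}
q_l=2^{-l}P(\chi^2_l+\kappa l\ge t)\le e^{-ut}M(u)^l,\qquad M(u)=\frac{e^{u\kappa}}{2\sqrt{1-2u}},
\end{equation}
for $0\le u<1/2$. As in the theory of maximal segment scores \cite{kd}, let $s$ be the root of $M(s)=1$. Put
\[
\sigma^2=\frac1{1-2s},\qquad \ell=\frac{t}{\sigma^2+\kappa},\qquad \theta=\Big(1-\frac2\pi\Big)\sigma^2 .
\]
For fixed $\eta>0$ and large $t$,
\begin{equation}\label{null}
\begin{gathered}
q_l\le e^{-st},\qquad q_{\lceil\ell\rceil}\ge e^{-st-C\sqrt t},\\
q_l\le e^{-st-c(t+l)}\quad\text{if }|l-\ell|\ge\eta\ell .
\end{gathered}
\end{equation}
The upper bounds follow from \eqref{chernoff} with $u$ equal or close to $s$, since $M'(s)=\sigma^2+\kappa$. The lower bound follows from the central limit theorem and the identity $q_l=E[e^{-sW};W\ge t]$, where $W=\sigma^2\chi_l^2+\kappa l$.

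A heavy run thus resembles $\ell$ half-normal variables of scale $\sigma$, and $\theta$ is their variance. We have $\theta>1$ if and only if $s>1/\pi$, that is, if and only if
\[
\kappa<\kappa^*\equiv\frac\pi2\log\Big(4-\frac8\pi\Big)=0.587\dots
\]
For $\kappa=0$ the values are $s=3/8$, $\sigma=2$ and $\theta=4-8/\pi$. Our aim is to establish the following two results.

\begin{thm}\label{t1}
Let $w(x)=x^2$. There is an absolute constant $t_0$ such that for all $t\ge t_0$, all $N\ge1$ and all $\mu\in\mathbb R^N\setminus\{0\}$,
\[
P_\mu(U\ge t)>P_0(U\ge t).
\]
\end{thm}

\begin{thm}\label{t2}
Let $0\le\kappa<\kappa^*$, $0<\alpha<1$ and $\rho\ge0$, and define $t_N$ by $P_0(U\ge t_N)=\alpha$. Then
\[
\lim_{N\to\infty}\ \inf_{\|\mu\|^2\ge\rho N/\log N}P_\mu(U\ge t_N)=1-(1-\alpha)^{\exp(\gamma\rho)},
\]
where $\gamma=(\theta-1)/\big(2s(\sigma^2+\kappa)\big)$. The limit is attained by the alternating signal $\mu_j=(-1)^j\sqrt{\rho/\log N}$. For $\kappa=0$, $\gamma=1-8/(3\pi)$.
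\end{thm}

The \emph{key idea} is to pair each success run with the failure run on the same sites. The effect of a signal on the pair is governed by
\[
k(x)=\log Ee^{x|Z|}=\frac{x^2}2+\log\big(2\Phi(x)\big),
\]
where $Z$ is standard normal with distribution function $\Phi$. The normal measure of the square $[-x,x]^2$ lies between that of the inscribed disc and that of the centered disc of equal area. This classical observation \cite{polya} reads $e^{-2x^2/\pi}\le4\Phi(x)\Phi(-x)\le e^{-x^2/2}$, or
\begin{equation}\label{polya}
\Big(1-\frac2\pi\Big)x^2\le k(x)+k(-x)\le\frac{x^2}2 .
\end{equation}
The upper bound is strict for $x\ne0$. The lower bound is exact up to $O(x^4)$ as $x\to0$. Further properties of $k$ are listed in Fact~\ref{f1} of the appendix.

For an interval $I$, let $\partial I$ be the set of its (at most two) neighboring sites, and let $\bar I=I\cup\partial I$. Let $E_I$ be the event that $I$ is a heavy run of either sign, and put
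\[
p_I(\mu)=P_\mu(E_I),\qquad \lambda(\mu)=\sum_Ip_I(\mu).
\]
Then $p_I(0)=2^{1-|\partial I|}q_{|I|}$, and $\lambda(\mu)$ is the expected number of heavy runs.

Write $l=|I|$ and $\nu=\mu_I$. Let $Z$ now be standard normal in $\mathbb R^l$, let $|Z|$ be its vector of absolute values, and put $\Theta=|Z|/\|Z\|$. Under $\cH$, condition the observations in $I$ to be successes of total weight at least $t$. By spherical symmetry they are distributed as $R\Theta$, where $R$ is independent of $Z$ and $R^2\ge t-\kappa l$. Inserting the likelihood ratio and adding the two signs gives
\begin{equation}\label{exact}
\frac{p_I(\mu)}{p_I(0)}=e^{-\|\nu\|^2/2}\sqrt{B^+B^-}\;E\cosh\big(h+R\langle\nu,\Theta\rangle\big),
\end{equation}
where $B^\pm=\prod_{j\in\partial I}2\Phi(\mp\mu_j)$ and $h=\frac12\log(B^+/B^-)$.

\begin{prop}\label{p1}
For every $\delta>0$ there are $\eta,\eps\in(0,1)$ such that, for large $t$, the conditions $|I|\le(1+\eta)\ell$ and $\|\mu_{\bar I}\|^2\le\eps t$ imply
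\[
\log\frac{p_I(\mu)}{p_I(0)}\ge\Big(\frac{\theta-1}2-\delta\Big)\|\mu_I\|^2-\Big(\frac1\pi+\delta\Big)\|\mu_{\partial I}\|^2 .
\]
\end{prop}

\begin{proof}
Choose $0<b<\sigma$ and $0<\beta<1$ with $(1-2/\pi)\beta b^2\ge\theta-\delta$. Then choose $\eta$ with $b^2(1+\eta)<\sigma^2-\kappa\eta$. The constants in this proof do not depend on $\eps$. Since $R^2\ge(\sigma^2-\kappa\eta)\ell$, we have $R/b\ge\sqrt l+c\sqrt t$. Fact~\ref{f1} gives $|h|\le\sum_{j\in\partial I}(|\mu_j|+\mu_j^2)$, so for large $t$
\begin{equation}\label{hR}
h^2/R^2\le C\eps\|\mu_{\partial I}\|^2 .
\end{equation}
We shall use $E\|Z\|\le\sqrt l$ and the concentration inequality \cite[Thm.~5.5]{blm}
\begin{equation}\label{conc}
\log Ee^{y(\|Z\|-E\|Z\|)}\le y^2/2,\qquad y\in\mathbb R .
\end{equation}

Condition on $R$, and let $\Psi\ge1$ be the resulting value of the expectation in \eqref{exact}. Define
\[
\xi=\frac{b\|Z\|}{R}\big(h+R\langle\nu,\Theta\rangle\big)=\frac{bh}{R}\|Z\|+b\langle\nu,|Z|\rangle .
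\]
If $b\|Z\|\le R$, then $\cosh\xi\le\cosh(h+R\langle\nu,\Theta\rangle)$. The complementary event has probability at most $e^{-ct}$ by \eqref{conc}. On it we use $\cosh\xi\le1+\xi^2e^{|\xi|}$. For small $\eps$, \eqref{hR} gives $|\xi|\le2b\|\mu_{\bar I}\|\|Z\|$. By \eqref{conc}, the $L^2$ norm of $\xi^2e^{|\xi|}$ is then at most $\|\mu_{\bar I}\|^2e^{C\sqrt\eps t}$. For small $\eps$ the Cauchy--Schwarz inequality yields $E\cosh\xi\le\Psi+e^{-ct}\|\mu_{\bar I}\|^2$, and so
\begin{equation}\label{psi}
\log\Psi\ge\log E\cosh\xi-e^{-ct}\|\mu_{\bar I}\|^2 .
\end{equation}

Up to an additive constant, $\xi$ is the sum of $\xi_1=b\langle\nu,|Z|\rangle$ and $\xi_2=bh(\|Z\|-E\|Z\|)/R$. H\"older's inequality and \eqref{conc} give
\[
\sum_{j\in I}k(\pm\beta b\mu_j)=\log Ee^{\pm\beta\xi_1}\le\beta\log Ee^{\pm(\xi_1+\xi_2)}+\frac{\beta^2b^2h^2}{2(1-\beta)R^2}.
\]
The additive constant cancels in the bound $E\cosh\xi\ge(Ee^\xi\,Ee^{-\xi})^{1/2}$. Hence \eqref{polya} and \eqref{hR} imply
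\[
\log E\cosh\xi\ge\tfrac12(\theta-\delta)\|\nu\|^2-C\eps\|\mu_{\partial I}\|^2 .
\]
This bound and \eqref{psi} are uniform in $R$. Also $\log\sqrt{B^+B^-}\ge-\|\mu_{\partial I}\|^2/\pi$ by \eqref{polya}. Insert these estimates in \eqref{exact}, and take $\eps$ small and then $t$ large.
\end{proof}

Call an interval \emph{strong} if it has at most $t$ sites and energy greater than $\eps t$. Call $\mu$ \emph{weak} if it has no strong interval. For weak signals the power is governed by $\lambda(\mu)$. More precisely, put
\[
\Delta(\mu)=\log P_\mu(U<t)+\lambda(\mu).
\]
Proposition~\ref{p2} in the appendix states that for small $\eps$, large $t$ and weak $\mu$,
\begin{equation}\label{poisson}
|\Delta(\mu)|\le Ne^{-1.7st},\qquad |\Delta(\mu)-\Delta(0)|\le e^{-1.7st}\|\mu\|^2 .
\end{equation}
The second bound is what allows an exact comparison, however small the signal.

\begin{proof}[Proof of Theorem~\ref{t1}]
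Take $\delta=0.001$ in Proposition~\ref{p1}, and decrease $\eps$ so that \eqref{poisson} holds.

\emph{Weak signals.} Choose an integer $L\ne N-1$ between $(1+\eta/2)\ell$ and $(1+\eta)\ell$. For $|I|\le L$, Proposition~\ref{p1} gives
\[
p_I(\mu)-p_I(0)\ge p_I(0)\big(0.225\|\mu_I\|^2-0.32\|\mu_{\partial I}\|^2\big).
\]
We compare the gain and the loss at a fixed site $j$. Let $g_l$ be the sum of $p_I(0)$ over the intervals of length $l$ with $j\in I$, and let $d_l$ be the sum over those with $j\in\partial I$. Put $G_j=\sum_{l\le L}g_l$. In units of $q_l/2$, an interval counts $1$, $2$ or $4$ according as it has two, one or no neighbors. Thus $g_l\ge q_l/2$ for $l\le N$, and $d_l=0$ for $l\ge N$. For $l\le\min(L,N-1)$ there are three cases.
\begin{enumerate}
\item Let $6\le l\le N-2$. If an interval of length $l$ fits on each side of $j$, then $g_l\ge6$ units and $d_l\le4$ units. Suppose one fits on one side only, say the right. Then $j\le l$ and $g_l\ge j+1$ units. Here $d_l$ is one unit, unless $j=N-l\ge2$, when it is two. If none fits, $d_l=0$. So always $d_l\le\frac23g_l$.
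\item Let $l=N-1$. Then $N\le L$ by the choice of $L$. We have $d_l\le q_{N-1}\le g_{N-1}$ and $g_N=2q_N\ge q_{N-1}$. So $d_l\le\frac12(g_{N-1}+g_N)$.
\item Let $l\le5$. Then $d_l\le2q_l\le Cq_{l+1}/\sqrt t\le CG_j/\sqrt t$.
\end{enumerate}
Hence $\sum_{l\le L}d_l\le0.68\,G_j$ for large $t$.

For $|I|>L$ we use $p_I(\mu)/p_I(0)\ge1-\|\mu_{\bar I}\|^2/2$, which follows from \eqref{exact} and \eqref{polya}. By \eqref{null}, these intervals lower the coefficient of $\mu_j^2$ by at most $\sum_{l>L}(l+2)q_l\le e^{-st-ct}$. They exist only if $N>L$, and then $G_j\ge q_{\lceil\ell\rceil}/2$ is exponentially larger. Since $0.225-0.32\cdot0.68>0.007$ and $G_j\ge q_1/2$, we arrive at
\[
\lambda(\mu)-\lambda(0)\ge0.007\sum_jG_j\mu_j^2\ge e^{-0.51t}\|\mu\|^2 .
\]
As $1.7s>0.63$, \eqref{poisson} gives $P_\mu(U<t)<P_0(U<t)$ for every weak $\mu\ne0$.

\emph{Other signals.} Fix a large $t$ and use induction on $N$. Let $F_n=P_0(U<t)$ for $n$ observations, with $F_n=1$ for $n\le0$. Put $q^*=\max_{l\le N}q_l$. If $\mu$ is not weak, there is an interval $J$ of at most $t$ sites with
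\[
P_\mu(U_J\ge t)\ge e^{ct}q^* .
\]
If some $|\mu_j|>2\sqrt t$, take $J=\{j\}$; otherwise this is Proposition~\ref{p4}(a). Let $n_1$ and $n_2$ be the numbers of sites to the left and right of $J$. Independence and the induction hypothesis give
\begin{equation}\label{cut}
P_\mu(U<t)\le F_{n_1}F_{n_2}\big(1-e^{ct}q^*\big).
\end{equation}

We now bound $F_N$ from below. If $n-1$ observations are accepted and $n$ are not, the last run is heavy. Therefore $F_{n-1}-F_n\le\sum_{l\le n}2q_lF_{n-l}$. By \eqref{chernoff}, $q_l\le e^{-0.3t}0.8^l$, and induction on $n$ shows $F_{n-1}\le e^{1/t}F_n$ for large $t$. Next, if both sides of $J$ are accepted and the whole sequence is not, some heavy run meets $J$. The parts of the two sides outside this run are still accepted. Hence
\begin{align*}
F_{n_1}F_{n_2}-F_N&\le\sum_{l\le N}2(t+l)q_lF_{n_1-l}F_{n_2-l}\\
&\le F_{n_1}F_{n_2}\sum_{l\le N}2(t+l)e^{2l/t}q_l\le Ct^2q^*F_{n_1}F_{n_2}.
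\end{align*}
In the last step the terms with $l>10t$ add up to less than $q_1$. For large $t$ we have $Ct^2<e^{ct}$, so \eqref{cut} gives $P_\mu(U<t)<F_N$. None of the conditions on $t$ involves $N$ or $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
For $t$ of order $\log N$, \eqref{null} gives $\lambda(0)=Ne^{-st+o(t)}$. Applying \eqref{poisson} with $\mu=0$ and $st=(1\pm\eta)\log N$, $\eta$ small, shows that $t_N\sim s^{-1}\log N$. From now on $t=t_N$. By \eqref{poisson} again, $\lambda(0)\to\lambda_0=-\log(1-\alpha)$.

\emph{Lower bound.} Fix $\delta<(\theta-1)/2$, and $\eta,\eps$ small enough for Proposition~\ref{p1} and \eqref{poisson}. Take any sequence of signals with $\|\mu\|^2\ge\rho N/\log N$. We may ignore subsequences along which the power tends to one, so assume $\max_j|\mu_j|\le2\sqrt t$.

Choose a maximal family of strong intervals at mutual distances greater than $t^2$. Suppose it has $n$ members. By Proposition~\ref{p4}(b) and independence, the power is at least $1-\exp(-ne^{-st+ct})$. We may therefore assume $n\le N^{1-c}$. Let $S$ be the union of all strong intervals. The sites within distance $t$ of $S\cup\{1,N\}$ then have both number and total energy at most $N^{1-c}$, with a smaller $c$.

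Let $\mathcal I$ consist of the intervals with $|\partial I|=2$, $\bar I\cap S=\emptyset$ and $\big||I|-\ell\big|\le\eta\ell$. It contains $N(1-o(1))$ intervals of each admissible length, so $\sum_{\mathcal I}p_I(0)\to\lambda_0$ by \eqref{null}. The signal is weak on each component of the complement of $S$. Applying \eqref{poisson} to these components separately, we get
\[
\log P_\mu(U<t)\le-\sum_{I\in\mathcal I}p_I(\mu)+o(1).
\]

Draw $I\in\mathcal I$ with probability proportional to $p_I(0)$. A site farther than $t$ from $S\cup\{1,N\}$ lies in $I$ with probability at least $(1-\eta)\ell/N$. Any site lies in $\partial I$ with probability at most $3/N$. Proposition~\ref{p1} applies, because $|\bar I|\le t$ and $\bar I$ is not strong. Thus
\[
E\log\frac{p_I(\mu)}{p_I(0)}\ge\Big[\Big(\frac{\theta-1}2-\delta\Big)(1-\eta)\ell-C\Big]\frac{\|\mu\|^2}N-o(1).
\]
Note that $\frac12(\theta-1)\ell\sim\gamma\log N$. Use Jensen's inequality and let $\delta,\eta\to0$ to obtain $\limsup P_\mu(U<t)\le\exp(-\lambda_0e^{\gamma\rho})$.

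\emph{Upper bound.} Let $\mu_j=(-1)^ja$ with $a=\sqrt{\rho/\log N}$. This signal is weak, and $B^\pm\to1$ in \eqref{exact}. The function $\cosh\sqrt y$ is convex, $E\|Z\|^2=l$, and $\|Z\|$ is independent of $\Theta$. For fixed $R$ and $x=aR/\sqrt l$, Jensen's inequality and Fact~\ref{f1} therefore give
\begin{align*}
E\cosh\big(R\langle\nu,\Theta\rangle\big)&\le E\cosh\big(R\langle\nu,|Z|\rangle/\sqrt l\big)\\
&\le\exp\Big(\frac l2\big(k(x)+k(-x)\big)+x+x^2\Big).
\end{align*}
By \eqref{polya} the exponent is at most $1+2a^2R^2$.

Draw $I$ with probability $p_I(0)/\lambda(0)$, and then draw $R$. By \eqref{null}, $l/\ell\to1$ in probability. The weight $W=R^2+\kappa l$ is at least $t$, and by \eqref{chernoff} it satisfies $P(W\ge y)\le C_uNe^{-uy}$ for every $0<u<s$. So $W/t\to1$ in probability, and each exponential moment of $W/t$ stays bounded. It follows that $R^2/\ell\to\sigma^2$ and $x\to0$, and that the exponent minus $la^2/2$ tends to $\gamma\rho$ in probability. As $a^2=O(1/t)$, its exponential is uniformly integrable. Hence $\limsup\lambda(\mu)\le\lambda_0e^{\gamma\rho}$, and \eqref{poisson} completes the proof.
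\end{proof}

\section{Example\label{sec:example}}

Suppose even and odd bins of a spectrum are read out with opposite offsets that the model ignores. The signal is then
\begin{equation}\label{alt}
\mu_j=(-1)^ja,\qquad a>0\text{ fixed}.
\end{equation}
Its energy is proportional to $N$. By Theorem~\ref{t2}, the runs test with $0\le\kappa<\kappa^*$ detects it with probability tending to one. For other weights the opposite can happen.

\begin{thm}\label{t3}
Let $w\ge0$ be even, continuous and not identically zero. Let $t_N$ satisfy $P_0(U\ge t_N)\le\alpha<1$. In each of the following cases, the power against \eqref{alt} is $O(N^{-c})$ for some $c>0$:
\begin{enumerate}
\item $w(x)=x^2+\kappa$ with $\kappa>\kappa^*$, and $a$ is small enough;
\item $w(x)=x^2+\kappa$ with $\kappa\ge\log4$, and $a$ is arbitrary;
\item $w(x)=o(x^2)$ as $x\to\infty$, and $a$ is large enough.
\end{enumerate}
\end{thm}

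\begin{proof}
For standard normal $Z$ put $m_u(a)=E[e^{uw(Z+a)};Z+a>0]$, and define $s>0$ by $m_s(0)=1$. For quadratic weights this is the previous $s$.

Let $\bar w$ be the mean of $w$ under the probability density $e^{sw(x)}\Phi'(x)$, $x>0$. Apply the law of large numbers under this density and change measure. For large $t$, a block of $\lceil(1+\eta)t/\bar w\rceil$ sites then consists of successes of total weight at least $t$ with null probability at least $\frac12e^{-s(1+2\eta)t}$. Using disjoint blocks and letting $\eta\to0$, we find $\liminf t_N/\log N\ge1/s$.

Suppose $m_s(a)m_s(-a)<1$. By continuity the same holds for some $u>s$. Markov's inequality, summed over all intervals and both signs, bounds the power by
\[
CNe^{-ut_N}\sum_{l\ge1}\big(m_u(a)m_u(-a)\big)^{l/2}=O(N^{-c}).
\]

It remains to check the supposition. For quadratic weights,
\[
\log\big(m_s(a)m_s(-a)\big)=k(\sigma a)+k(-\sigma a)-a^2 .
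\]
In case 1 this is $(\theta-1)a^2+O(a^4)$ with $\theta<1$. In case 2 we have $M(1/4)\ge1$, so $\sigma^2\le2$, and the strict upper bound in \eqref{polya} applies. In case 3, $m_s(a)\le e^{o(a^2)}$, while
\[
m_s(-a)=e^{-a^2/2}E[e^{sw(Z)-aZ};Z>0]\le e^{-a^2/2}.\qedhere
\]
\end{proof}

Beaujean and Caldwell also propose to weight a run by $-2\log$ of its probability density under $\cH$. For standardized data this means $\kappa=\log2\pi>\log4$. That test accepts \eqref{alt} with probability tending to one, \emph{whatever the amplitude}. If the density is taken conditionally on the signs, then $\kappa=\log(\pi/2)<\kappa^*$ and the defect disappears. Table~\ref{tab} compares the three choices.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
\hline
weight of a run & $\kappa$ & $s$ & $\theta$ & $\lim_N\inf_\mu$ power\\
\hline
$\chi^2$ & $0$ & $0.375$ & $1.45$ & $\alpha$\\
$-2\log$ (half-normal density) & $0.452$ & $0.331$ & $1.08$ & $\alpha$\\
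$-2\log$ (normal density) & $1.838$ & $0.220$ & $0.65$ & $0$\\
\hline
\end{tabular}
\caption{Limit of the smallest power at level $\alpha$, from Theorem~\ref{t2} with $\rho=0$ and Theorem~\ref{t3}.\label{tab}}
\end{table}

\section{Discussion\label{sec:disc}}

We have shown that the two-sided runs test with $\chi^2$ weights is strictly unbiased whenever $t\ge t_0$. Since $U\ge\max_iX_i^2$, this covers all $N$ at once for sufficiently small $\alpha$, and every $\alpha$ for sufficiently large $N$. By conditioning, no additive disturbance that is independent of the noise can lower the rejection probability at such $t$.

The results give a reason for choosing $\chi^2$ beyond its tractable distribution. The longest run and all weights $|x|^p$ with $0<p<2$ are biased for large $N$. For $\chi^2$ weights the decisive inequality $\theta>1$ reads $\pi>8/3$. It also has an explanation: $2|Z|$ has the same differential entropy as $Z$, and the normal law has the smallest variance for a given entropy.

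Theorem~\ref{t2} measures what the test gives up for its sensitivity to local deviations. At $\alpha=0.05$, a guaranteed power of one half asymptotically requires energy $17.2\,N/\log N$, whereas order $\sqrt N$ suffices for the classic $\chi^2$ test.

The proof gives no practical value of $t_0$, and we do not know whether Theorem~\ref{t1} holds for all $t>0$. For $0<\kappa<\kappa^*$ unbiasedness has been proved only in the limit $N\to\infty$. The case $\kappa=\kappa^*$ is left open.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix}

\subsection*{Poisson Approximation for Weak Signals}

To prove \eqref{poisson}, we expand $P_\mu(U<t)$ by inclusion and exclusion and group the dependent terms.

\begin{defn}
A \emph{chain} $\Gamma$ is a sequence of $m\ge1$ disjoint intervals $I_1,\dots,I_m$, ordered from left to right, with $\bar I_i\cap\bar I_{i+1}\ne\emptyset$ for $i<m$. Its \emph{support} is $\bar\Gamma=\bigcup_i\bar I_i$. We put $E_\Gamma=\bigcap_iE_{I_i}$ and $n=\sum_i(|I_i|+2)\ge|\bar\Gamma|$. For a set $S$ of sites and real numbers $z_\Gamma$, let $\Xi_S(z)$ be the sum of $\prod z_\Gamma$ over all families of chains with disjoint supports in $S$, including the empty family. The subscript is omitted when $S$ contains all sites.
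\end{defn}

\begin{prop}\label{p2}
For small $\eps$ and large $t$, every weak signal satisfies \eqref{poisson}.
\end{prop}

\begin{proof}
Expand $\mathbf 1\{U<t\}=\prod_I(1-\mathbf 1_{E_I})$. Distinct runs are disjoint, and chains with disjoint supports give independent events. Hence
\[
P_\mu(U<t)=\Xi(z(\mu)),\qquad z_\Gamma(\mu)=(-1)^mP_\mu(E_\Gamma).
\]

We first bound the $z_\Gamma$. We have $P_0(E_\Gamma)\le\prod_i2q_{|I_i|}$. So \eqref{chernoff} with $u=0.98s$ gives, for some $c_0>0$ and large $t$,
\[
P_0(E_\Gamma)^{0.99}\le e^{-0.97smt-3c_0n}.
\]
Let $r=\|\mu_{\bar\Gamma}\|$; then $r^2\le\eps(t+2n)$, as $\mu$ is weak. The event $E_\Gamma$ is invariant under $X\mapsto-X$ up to a null set, so
\[
P_\mu(E_\Gamma)-P_0(E_\Gamma)=E_0\big[e^{-r^2/2}\cosh(rZ)-1;E_\Gamma\big],
\]
where $rZ=\langle\mu_{\bar\Gamma},X_{\bar\Gamma}\rangle$ and $Z$ is standard normal. The integrand is at most $r^2(1+Z^2)e^{r|Z|}$ in absolute value. By H\"older's inequality the difference is at most $Cr^2e^{Cr^2}P_0(E_\Gamma)^{0.99}$ in absolute value, with $C$ absolute. Put $\omega_\Gamma=e^{-0.95smt-2c_0n}$. For small $\eps$ and large $t$ we obtain
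\begin{equation}\label{act}
|z_\Gamma(\mu)|\le\omega_\Gamma,\qquad |z_\Gamma(\mu)-z_\Gamma(0)|\le\omega_\Gamma\|\mu_{\bar\Gamma}\|^2 .
\end{equation}

Consecutive intervals of a chain are separated by zero or one site. Given $m$ and the lengths, at most $2^mn$ chains therefore have a given site $j$ in their support. With $\zeta=e^{-0.9st}$ and $m_0\in\{1,2\}$,
\begin{equation}\label{sum}
\sum_{\Gamma:\ j\in\bar\Gamma,\ m\ge m_0}\omega_\Gamma e^{c_0n}\le\sum_{m\ge m_0}\big(Ce^{-0.95st}\big)^m\le\zeta^{m_0}.
\end{equation}

We now use Dobrushin's inductive argument \cite{dobrushin}. On the box $|z_\Gamma|\le\omega_\Gamma$ we claim that $\Xi_S>0$ and $|\log(\Xi_S/\Xi_{S\setminus\{j\}})|\le2\zeta$ for $j\in S$. Indeed,
\[
\Xi_S=\Xi_{S\setminus\{j\}}+\sum_{\Gamma:\ j\in\bar\Gamma\subset S}z_\Gamma\,\Xi_{S\setminus\bar\Gamma}.
\]
By induction on $|S|$, $\Xi_{S\setminus\bar\Gamma}/\Xi_{S\setminus\{j\}}\le e^{2\zeta n}\le e^{c_0n}$. Then \eqref{sum} gives $|\Xi_S/\Xi_{S\setminus\{j\}}-1|\le\zeta$, which proves the claim.

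Consequently $\partial\log\Xi/\partial z_\Gamma=\Xi_{\bar\Gamma^c}/\Xi$ lies between $e^{-2\zeta n}$ and $e^{2\zeta n}$. Consider
\[
H(z)=\log\Xi(z)-\sum_{\Gamma:\ m=1}z_\Gamma ,
\]
for which $H(0)=0$ and $H(z(\mu))=\Delta(\mu)$. On the box, $|\partial H/\partial z_\Gamma|$ is at most $e^{2\zeta n}-1\le C\zeta e^{c_0n}$ if $m=1$, and at most $e^{c_0n}$ if $m\ge2$. By \eqref{sum}, for each $j$,
\[
\sum_{\Gamma:\ j\in\bar\Gamma}\omega_\Gamma\sup|\partial H/\partial z_\Gamma|\le C\zeta^2\le e^{-1.7st}.
\]
Apply the mean value theorem between $0$ and $z(\mu)$, and between $z(0)$ and $z(\mu)$. With \eqref{act}, this gives the two bounds.
\end{proof}

\subsection*{Heavy Runs near Strong Intervals}

We show that a strong interval makes heavy runs exponentially more likely. The main work is to locate the run and choose its sign. The probability is then estimated by Cram\'er's change of measure.

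\begin{fact}\label{f1}
Let $Y_x$ be an $\mathcal N(x,1)$ variable conditioned to be positive, and let $x_+=\max(x,0)$. Then $EY_x^2=1+xk'(x)$ and $\operatorname{Var}(Y_x^2)\le4EY_x^2$. The function $k$ is convex, and
\begin{gather*}
k(x)\le xk'(x)\le k(x)+x^2/2,\qquad \max(|k(x)|,|xk'(x)|)\le|x|+x^2,\\
x_+^2\le EY_x^2\le x_+^2+2,\qquad k(x)\le x_+^2/2+\log2 .
\end{gather*}
\end{fact}

To see this, note that $k'(x)=EY_x$ and $k''(x)=\operatorname{Var}Y_x$. The formula for $EY_x^2$ follows by parts. The Brascamp--Lieb inequality \cite{bl} states that $\operatorname{Var}f\le E(f')^2$ under a density $e^{-\psi}$ on an interval with $\psi''\ge1$. It gives the variance bound and $0\le k''\le1$. With $k(0)=0$ and $k'(0)=\sqrt{2/\pi}$ this yields the first line. The second follows from the explicit form of $k$ for $x\ge0$, and from $k'>0$ for $x<0$.

\begin{defn}
For $b\ge1$ and real $a$, put $s_b=(1-b^{-2})/2$ and
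\[
v_b(a)=\kappa+b^2\big(1+ba\,k'(ba)\big),\qquad \Lambda_b(a)=\log M(s_b)+k(ba)-a^2/2 .
\]
In integrals, $\mu$ denotes the step function equal to $\mu_j$ on the cell $(j-1,j]$.
\end{defn}

\begin{prop}\label{p3}
Fix $b_1$. Let $1\le b\le b_1$ and $\max_j|\mu_j|\le2\sqrt t$. Let $A\subset(0,N]$ be a real interval with $\int_Av_b(\mu)=t$, and let $J$ be the set of sites whose cells meet $A$ in positive length. Then for large $t$,
\[
\log P_\mu(U_J\ge t)\ge\int_A\Lambda_b(\mu)-s_bt-Ct^{3/4}.
\]
By symmetry, $\mu$ may be replaced by $-\mu$ in both integrals.
\end{prop}

\begin{proof}
The law $Q_a$ of $bY_{ba}$ has density $\mathbf 1_{x>0}\,e^{s_bw(x)-\Lambda_b(a)}$ with respect to $\mathcal N(a,1)$. Under $Q_a$ the weight has mean $v_b(a)$ and variance at most $4b^2v_b(a)$. The relative entropy of $Q_a$ is $D(a)=s_bv_b(a)-\Lambda_b(a)\ge0$. By Fact~\ref{f1},
\begin{equation}\label{vD}
v_b(a)\le b^4a_+^2+C,\qquad D(a)\ge\tfrac12(b^2a_+-a)^2-C .
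\end{equation}

Let $f_j$ be the length of $A\cap(j-1,j]$. Discard an end site of $J$ if it has $f_j<1$ and $\mu_j\le0$. Such a site contributes at most $C$ to $\int_Av_b(\mu)$, so a nonempty interval remains. At its first and last sites require
\[
X_j\ge\sqrt{f_j}\,b^2(\mu_j)_++\sqrt{5b}\;t^{1/4}.
\]
At these sites $\mu_j>0$ or $f_j=1$, so $\sqrt{f_j}\,b^2(\mu_j)_+-\mu_j\le\sqrt{f_j}\,(b^2(\mu_j)_+-\mu_j)$. By \eqref{vD}, each requirement has probability at least $\exp(-f_jD(\mu_j)-Ct^{3/4})$. It gives weight at least $f_jv_b(\mu_j)+5b\sqrt t-C$.

At the sites in between, require successes whose total weight is within $4b\sqrt t$ of $\sum v_b(\mu_j)$. By Chebyshev's inequality this has probability at least $3/4$ under the product of the $Q_{\mu_j}$. Under $P_\mu$ its probability is therefore at least $\frac34\exp(-\sum D(\mu_j)-2b\sqrt t)$.

The requirements are independent and together imply $U_J\ge t$. Finally, $\sum_jf_jD(\mu_j)=s_bt-\int_A\Lambda_b(\mu)$.
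\end{proof}

\begin{prop}\label{p4}
Fix $\eps>0$. Let $t$ be large, let $\max_j|\mu_j|\le2\sqrt t$, and let $J_0$ be a strong interval.
\begin{enumerate}
\item[(a)] If $\kappa=0$, some interval $J$ of at most $t$ sites has $P_\mu(U_J\ge t)\ge e^{ct}q^*$, where $q^*=\max_{l\le N}q_l$.
\item[(b)] If $0\le\kappa<\kappa^*$ and $N\ge t^2$, some interval $J$ lying entirely within distance $Ct$ of $J_0$ has $P_\mu(U_J\ge t)\ge e^{-st+ct}$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $n=\min(N,\lfloor(1-\tau)t/4\rfloor)$, where $0<\tau\le0.1$ is chosen below. Five intervals of $n$ sites cover $J_0$, so one of them, $J$, has energy at least $\eps t/5$. Renumber it as $1,\dots,n$. With $x=2\mu$ and $0<y\le n$, put
\[
\cE=\int_0^yx^2,\qquad K^\pm=\int_0^yk(\pm x),\qquad V^\pm=\int_0^yv_2(\pm\mu).
\]
By \eqref{polya}, $K^++K^-\ge0.36\,\cE$.

Suppose that $\cE\ge c_1t$, and that $V^\pm\le t$ and $K^\pm\ge\cE/8$ for one of the signs. For $r\ge1$ convexity gives $\int_0^yk(\pm rx)\ge rK^\pm$. By Fact~\ref{f1},
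\[
\int_0^yv_{2r}(\pm\mu)\ge4r^3K^\pm\ge r^3c_1t/2 .
\]
So the left side equals $t$ for some $r\in[1,r_1]$, where $r_1$ depends only on $c_1$. Since $M(s_{2r})=r$, Proposition~\ref{p3} yields
\begin{equation}\label{main}
\log P_\mu(U_J\ge t)\ge y\log r-s_{2r}t+rK^\pm-\cE/8-Ct^{3/4}.
\end{equation}
We shall also use
\begin{equation}\label{elem}
s_{2r}=\tfrac38+\tfrac18(1-r^{-2}),\qquad \log r\ge\tfrac12(1-r^{-2}),\qquad q^*\le e^{-3t/8}.
\end{equation}

\emph{Case 1: both $V^+$ and $V^-$ are at most $t$ at $y=n$.} Here $\cE\ge4\eps t/5$, so $r_1$ depends only on $\eps$. One sign has $K^\pm\ge0.18\,\cE$, and the right side of \eqref{main} is at least
\[
n\log r-s_{2r}t+0.04\,\eps t .
\]
If $n=N$, then $n\log r-s_{2r}t\ge\log q^*$ by \eqref{chernoff}. Otherwise \eqref{elem} gives
\[
n\log r-s_{2r}t\ge\log q^*-(\tau t/4+1)\log r_1 .
\]
Choosing $\tau$ with $\tau\log r_1\le0.04\,\eps$ settles this case.

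\emph{Case 2: one of them exceeds $t$ at $y=n$.} Changing the sign of $\mu$ if necessary, choose $y<n$ with $V^+=t\ge V^-$. Then
\[
\tau t/4\le t/4-y=\int_0^yxk'(x)\le\sqrt{t\cE}+\cE ,
\]
so $\cE\ge c_1t$ with $c_1$ depending on $\tau$. If $K^+\ge0.13\,\cE$, then \eqref{main} holds with $r=1$, and its right side is at least $-3t/8+0.005\,\cE-Ct^{3/4}$.

If $K^+<0.13\,\cE$, then $K^-\ge0.23\,\cE$. Fact~\ref{f1} also gives $t\le4y+4K^++2\cE\le4y+2.52\,\cE$. Use \eqref{main} with the minus sign, and insert this bound and \eqref{elem}:
\[
\log P_\mu(U_J\ge t)\ge-\frac{3t}8+\Big(0.23r+\frac{0.315}{r^2}-0.44\Big)\cE-Ct^{3/4}.
\]
By the inequality of arithmetic and geometric means,
\[
0.23r+0.315r^{-2}\ge3(0.115^2\cdot0.315)^{1/3}>0.48 .
\]
This proves (a).

(b) Reversing the order and renumbering if necessary, assume that $J_0$ begins at site $1$ and that at least $t^2/2$ sites are available from there on. Take $b=\sigma$, so that $s_b=s$, and omit the subscript of $v_b$ and $\Lambda_b$. By \eqref{polya},
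\[
\Lambda(a)+\Lambda(-a)\ge(\theta-1)a^2 .
\]
Let $L$ be a large even integer, fixed below. For $t\le y\le Lt$, now put $\cE=\int_0^y\mu^2\ge\eps t$. For each sign, cut $(0,y]$ from the left into blocks with $\int v(\pm\mu)=t$ and one remainder with $\int v(\pm\mu)<t$. Call $\int\Lambda(\pm\mu)$ the \emph{gain} of such a piece.

The gains for the two signs add up to at least $(\theta-1)\cE$. Since $v(a)\le C(1+a^2)$, there are at most $C(1+L/\eps)\cE/t$ blocks. Suppose that the two remainders together gain at most $(\theta-1)\cE/2$. Then some block gains at least $ct$, and Proposition~\ref{p3} proves (b). It remains to find such a $y$.

Each remainder gains at most $st$, because $\Lambda\le sv$. So $y=Lt$ works if $\int_0^{Lt}\mu^2\ge4st/(\theta-1)$. Otherwise one of the intervals $(y-2t,y]$, $y=2t,4t,\dots,Lt$, has $\int\mu^2\le Ct/L$. On it $\int(|\mu|+\mu^2)\le Ct/\sqrt L$, with $C$ independent of $L$. By Fact~\ref{f1},
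\[
|v(a)-v(0)|+|\Lambda(a)|\le C(|a|+a^2),\qquad v(0)\ge1 .
\]
For large $L$ this interval therefore has $\int v(\pm\mu)\ge t$ for both signs, and so contains both remainders. Their total gain is at most $Ct/\sqrt L$, which is below $(\theta-1)\eps t/2$ for large $L$.
\end{proof}

\end{document}
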